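\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Up}{\mathsf{U}}

\title{Optimal Turnover Counts and a Subcubic Algorithm\\ for Compressing Free-Fermion Trotter Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trotter circuits for free-fermion spin chains can be compressed to a depth that does not depend on the simulation time. For $N$ spins and $n_t\ge N/2$ time-steps, known compression algorithms take $O(n_tN^2)$ classical operations. We determine how far this cost can be reduced. Every compression by fusions, commutations and turnovers needs at least $(n_t-N/2)\binom{N-1}{2}$ turnovers, a count that the algorithm of Camps et al.\ attains up to a term independent of $n_t$. For Kitaev chains with generic angles and large $n_t/N$, arbitrary rewriting rules of bounded size gain at most a constant factor. We bypass this barrier with a normwise stable algorithm that produces an equivalent circuit of the same layout, up to a global sign, in $O(n_tN^{\omega-1+\varepsilon})$ operations, where $\omega$ is the exponent of matrix multiplication. This exponent is optimal: for disordered, time-dependent Kitaev chains with $n_t\ge 3N$, every exact algorithm built from semialgebraic operations of bounded arity needs $\Omega(n_tN^{\omega-1})$ operations.
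\end{abstract}

\section{Introduction}\label{sec:intro}

A product formula turns the time evolution of a spin chain into a quantum circuit whose depth grows with the number of time-steps. For chains that map to free fermions this growth can be removed by classical preprocessing. Camps, K\"okc\"u, Bassman, de Jong, Kemper and Van Beeumen~\cite{Camps}, see also~\cite{Kokcu1}, showed that two local identities suffice. A \emph{fusion} merges two consecutive gates on the same spins. A \emph{turnover} replaces three gates at the levels $k,k+1,k$ by three gates at the levels $k+1,k,k+1$, or conversely. With these operations a Trotter circuit on $N$ spins is reduced to a \emph{square circuit} of $N$ layers.

The price is paid on the classical computer. A time-step has $N-1$ gates, but absorbing it takes $\binom{N-1}{2}$ turnovers. Already for $n_t=\Theta(N)$, when input and output have size $\Theta(N^2)$, the cost is cubic. One may hope to do better by scheduling the turnovers differently, by using further local identities, or by giving up local transformations altogether. In this paper we settle all three possibilities.

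\begin{enumerate}
\item \emph{The turnover count per time-step is optimal, including its constant.} Any sequence of fusions, commutations and turnovers that shortens a Trotter circuit by $r$ gates contains at least $r(N-2)/2$ turnovers (Theorem~\ref{thm:turnover}). This holds for every gate family, and also if gates may be split and identity gates inserted.
\item \emph{Other local identities gain at most a constant factor.} Consider a Kitaev chain with generic angles and $n_t/N$ above an absolute constant. Then $\Omega(n_tN^2)$ steps are needed even if any subcircuit of bounded size may be replaced by any equivalent one of bounded size, with full knowledge of the angles (Theorem~\ref{thm:local}).
\item \emph{A nonlocal algorithm is polynomially faster.} For Kitaev chains and for XY, transverse-field Ising (TFIM) and transverse-field XY (TFXY) models with $n_t\ge N/2$, a square circuit that is equivalent up to a global sign can be computed in $O(n_tN^{\omega-1+\varepsilon})$ operations for any $\varepsilon>0$ (Theorem~\ref{thm:fast}). The algorithm works for all angles and is normwise stable.
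\item \emph{That exponent cannot be improved.} For disordered, time-dependent Kitaev chains with $n_t\ge3N$, every exact algorithm that uses branching and semialgebraic operations of bounded arity takes $\Omega(n_tN^{\omega-1})$ steps in the worst case (Theorem~\ref{thm:omega}).
\end{enumerate}

In this setting the optimal cost per time-step is therefore $\Theta(N^2)$ for local methods and $N^{\omega-1+o(1)}$ in general. It is known that $\omega<2.372$~\cite{Alman}, and a recent preprint gives $\omega\le9/4$~\cite{OpenAI}. Exact compression in almost linear time is possible if and only if $\omega=2$.

Section~\ref{sec:problem} states the problem in matrix form and discusses earlier work, and Section~\ref{sec:props} collects three facts about the Trotter layout. The bounds for turnovers and for general local transformations are proved in Sections~\ref{sec:turnover} and~\ref{sec:local}. Section~\ref{sec:fast} presents the fast algorithm and Section~\ref{sec:omega} the matching lower bound. Roundoff is treated in Section~\ref{sec:impl}, and Section~\ref{sec:concl} lists what remains open.

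\section{Problem statement and preliminary results}\label{sec:problem}

\subsection{Circuits as orthogonal matrices}

We consider $N$ wires, each of width $b\in\{1,2\}$. A \emph{gate at level $k$}, $1\le k<N$, is a matrix
\[
I_{b(k-1)}\oplus G\oplus I_{b(N-k-1)},\qquad G\in\SO(2b).
\]
A \emph{circuit} is a sequence of gates $G_1,\dots,G_m$. Its \emph{matrix} is $Q=G_1\cdots G_m$, and its \emph{word} is the sequence of its levels. Gates whose levels differ by at least two commute. We put $E_{ij}=e_ie_j^T-e_je_i^T$, so that a gate with $b=1$ is a Givens rotation $\exp(\theta E_{k,k+1})$. It is stored as $(\cos\theta,\sin\theta)$.

This is the usual single-particle description of free-fermion circuits~\cite{Jozsa,Kokcu1}. The terms $\sigma_k^{\alpha_k}\sigma_{k+1}^{\alpha_k}$, $\alpha_k\neq\alpha_{k+1}$, of a Kitaev chain anticommute if they are adjacent and commute otherwise. Their Pauli rotations generate the spin group that doubly covers $\SO(N)$, and they map to Givens rotations. Thus a Kitaev chain on $N$ spins is the case $b=1$. An XY model consists of two commuting Kitaev chains, and a TFIM on $n$ spins is the case $b=1$, $N=2n$~\cite{Camps}. A TFXY model on $N$ spins is the case $b=2$. In each case, two circuits have the same matrix if and only if their unitaries agree up to sign.

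\subsection{The compression problem}

\begin{definition}[Trotter and square circuits]
A Trotter circuit of depth $D$ consists of layers $t=1,\dots,D$, where layer $t$ has one gate at each level $k\equiv t\pmod 2$. A square circuit is a Trotter circuit of depth $N$. It has $\binom N2$ gates.
\end{definition}

One time-step consists of two layers. Given a Trotter circuit of depth $2n_t\ge N$, the \emph{compression problem} asks for a square circuit with the same matrix. For a disordered, time-dependent Kitaev chain all angles of the input are independent parameters.

The algorithm of~\cite{Camps} first converts the initial $N$ layers to a \emph{triangle circuit}, which has $k$ gates at level $k$. Every later gate at level $k$ is absorbed by $N-1-k$ turnovers and one fusion. Finally the triangle is converted back to a square. The two conversions take $O(N^3)$ turnovers, so the total is
\begin{equation}\label{eq:known}
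n_t\binom{N-1}{2}+O(N^3).
\end{equation}

\subsection{Related work}

Turnovers come from core chasing eigenvalue algorithms~\cite{Aurentz}. After~\cite{Camps,Kokcu1} they were extended to other lattices and to controlled evolution~\cite{Kokcu2}, and applied to Gaussian states and random circuits~\cite{Morral,Braccia}. Alternatively, one can form $Q$ and apply the elimination of Clements et al.~\cite{Clements}. That elimination takes $O(N^3)$ operations, and recent work still quotes this cost for compiling a Gaussian unitary~\cite{Christensen}. We are not aware of an earlier subcubic algorithm for the square layout, or of a lower bound on the cost per time-step beyond the input size.

The closest precedent for Theorem~\ref{thm:turnover} is due to Autord and Dehornoy~\cite{Autord}. They bound the number of braid moves between two \emph{reduced} words by counting triples of strands. A fusion reconnects the strands, so their count does not apply to compression. We replace it by a potential that is invariant under fusion. The pairing of gates behind this potential extends the deletion pairs of Hersh~\cite{Hersh}. Theorem~\ref{thm:local} uses Abelson's idea~\cite{Abelson} of bounding information transfer by the rank of a mixed Hessian.

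Fast QR factorization goes back to Sch\"onhage~\cite{Sch73}, its stability is due to Demmel, Dumitriu and Holtz~\cite{DDH}, and accumulating rotations in tiles is standard~\cite{Lang}. Lemma~\ref{lem:qr} is a variant of these results, and it yields triangle circuits. It does not yield square circuits, for which the sweeps of~\cite{Clements} alternate between rows and columns and run in opposite directions. The new ingredient is Lemma~\ref{lem:iso}.

Theorem~\ref{thm:omega} combines derivative arguments in the style of Strassen and Baur~\cite{Strassen,Baur} with the asymptotic sum inequality~\cite{Sch81}. Saha, Xu, Ye and Yu~\cite{Saha} used this combination for transformers. Our contribution is to find independent matrix products inside the map from input angles to output angles.

\section{Elementary properties and results}\label{sec:props}

If every gate is drawn as a crossing of its two wires, a circuit becomes a diagram of $N$ \emph{strands}.

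\begin{lemma}\label{lem:strands}
The strands of a Trotter circuit can be labeled $1,\dots,N$, independently of the depth, such that for all $i\ne j$:
\begin{itemize}
\item[(i)] strands $i$ and $j$ cross exactly once in any $N$ consecutive layers;
\item[(ii)] the levels of their successive crossings alternate between $|i-j|$ and $N-|i-j|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v_i\in\{1,\dots,2N\}$ be congruent to $2i-2+t$ modulo $2N$. By induction on $t$, there is a labeling in which strand $i$ enters layer $t$ on wire $\min(v_i,2N+1-v_i)$. It meets no gate if $v_i\in\{N,2N\}$, and otherwise it passes through the gate at level $\min(v_i,2N-v_i)$. So $i$ and $j$ cross exactly when $v_i+v_j\equiv0\pmod{2N}$, that is, when $t\equiv2-i-j\pmod N$. At such a layer $v_i\equiv i-j\pmod N$, and $v_i$ changes by $N$ from one crossing to the next.
\end{proof}

For the next two lemmas let $b=1$. We call a gate with angle $\pm\pi/2$ a \emph{signed swap}.

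\begin{lemma}\label{lem:expand}
Let $Q_0$ be the matrix of a Trotter circuit of signed swaps, and let $i_g<j_g$ be the strands that cross at gate $g$. Let $Q(\xi)$ be the matrix obtained by adding $\pm\xi_g$ to the angle of each gate $g$, with suitable fixed signs. If each coordinate is indexed by the strand that starts there, then
\begin{equation}\label{eq:expand}
\widetilde Q(\xi):=Q(\xi)Q_0^T=\prod_g\exp(\xi_gE_{i_gj_g}),
\end{equation}
with the factors in circuit order.
\end{lemma}

\begin{proof}
Write each gate as its perturbation times the signed swap, and move all swaps to the right. This conjugates the generator $E_{k,k+1}$ of gate $g$ by the product of the preceding swaps. That product maps $e_k$ and $e_{k+1}$, up to sign, to the starting coordinates of the two strands that enter $g$.
\end{proof}

\begin{lemma}\label{lem:rigid}
If the matrix of a square circuit is antidiagonal, then all of its gates are signed swaps.
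\end{lemma}

\begin{proof}
Let $\mathcal B$ be the group of invertible upper triangular matrices. The Bruhat cells $\mathcal B\pi\mathcal B$ of distinct permutations $\pi$ are disjoint, and a product of $m$ gates lies in the cell of a permutation with at most $m$ inversions~\cite{Borel}.

Let $\pi_m$ be the permutation of the strands after the first $m$ gates. By Lemma~\ref{lem:strands}(i) it has $m$ inversions. Suppose that $P=G_1\cdots G_m$ is a signed permutation matrix for $\pi_m$, as is the case for $m=\binom N2$. If $G_m$ has level $k$, then columns $k$ and $k+1$ of $P$ are $\pm e_i$ and $\pm e_j$ with $i>j$, in the ordinary numbering of the wires.

If the cosine of $G_m$ were nonzero, so would be the $(i,k)$ entry of $PG_m^T$. Adding a multiple of column $k$ to column $k+1$, and a multiple of row $i$ to row $j$, would then restore the nonzero pattern of $P$. This would put $PG_m^T=G_1\cdots G_{m-1}$ in $\mathcal B\pi_m\mathcal B$, which is impossible. Hence $G_m$ is a signed swap, and we continue with $m-1$.
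\end{proof}

\section{The minimal number of turnovers}\label{sec:turnover}

Only the word $w=w_1\cdots w_m$ of a circuit matters in this section. We allow the following \emph{moves} on consecutive letters:
\begin{align*}
k\,l&\leftrightarrow l\,k,\quad |k-l|\ge2,&&\text{(commutation)}\\
k\,k&\leftrightarrow k,&&\text{(fusion and splitting)}\\
k\,(k+1)\,k&\leftrightarrow(k+1)\,k\,(k+1).&&\text{(turnover)}
\end{align*}

\subsection{A potential function}

Let the letter $k$ act on a list of $N$ ordered symbols as a comparator: it exchanges entries $k$ and $k+1$ if the former is smaller. The two sides of each move define the same map on lists. For a turnover, both sort three entries into decreasing order. Comparators also commute with weakly increasing relabelings of the symbols.

\begin{definition}[Probe, partner and weight]
Take symbols $0<x<y<1$. The \emph{probe} of a gate $g$ at level $k$ is the list $0^{k-1}\,x\,y\,1^{N-k-1}$. Apply $w_{g-1},w_{g-2},\dots$ to it, and stop at the first gate that compares $x$ with $y$. That gate is the \emph{partner} of $g$. At this moment, an entry is \emph{misplaced} if it is a $1$ before the pair $xy$ or a $0$ after it. The \emph{weight} of $g$ is the number of misplaced entries, or zero if $g$ has no partner.
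\end{definition}

We write $\Phi(w)$ for the sum of all weights and $\nu(w)$ for the number of gates without a partner. No weight exceeds $N-2$, so
\begin{equation}\label{eq:phimax}
\Phi(w)\le(N-2)\,(m-\nu(w)).
\end{equation}

\begin{lemma}\label{lem:inj}
Distinct gates have distinct partners.
\end{lemma}

\begin{proof}
Let $r(p,q)$ be the number of inversions in the list obtained by applying $w_q,w_{q-1},\dots,w_p$ to $(1,\dots,N)$, and put $r(q+1,q)=0$.

Let $k=w_g$. Apply $w_{g-1},\dots,w_p$ both to $(1,\dots,N)$ and to this list with $k$ and $k+1$ exchanged. The first run becomes the run of the probe of $g$ under a weakly increasing relabeling. Until some letter compares the values $k$ and $k+1$, the two lists differ by the exchange of these values, and the second has one more inversion. Afterwards they coincide. Therefore $r(p,g)-r(p,g-1)$ is $0$ if $g$ has a partner $h\ge p$, and $1$ otherwise.

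It follows that the number of gates with partner $h$ is
\[
\sum_{g=h+1}^m\bigl[r(h+1,g)-r(h+1,g-1)-r(h,g)+r(h,g-1)\bigr]=1+r(h+1,m)-r(h,m).
\]
This is at most $1$, because a comparator never decreases the number of inversions.
\end{proof}

\begin{lemma}\label{lem:moves}
No move changes $\nu$. Commutations, fusions and splittings do not change $\Phi$, and a turnover changes $\Phi$ by at most $2$.
\end{lemma}

\begin{proof}
A probe that reaches the modified factor stops inside it if and only if the factor, as a map on lists, reverses the order of $x$ and $y$. The old and the new factor define the same map. So the same probes stop inside them, and all other probes that enter continue identically. It remains to examine the probes that stop inside the factor and those that start there.

\emph{Commutation.} Each of the two letters fixes the probe of the other. If an entering probe stops at one letter, the other letter moves no entry past the pair $xy$. No weight changes.

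\emph{Fusion and splitting.} In $kk$, the second gate has the first as its partner and has weight zero. The first gate has the same probe as the fused gate. An entering probe that stops inside $kk$ stops at the first letter it meets. Thus $\Phi$ and $\nu$ are unchanged.

\emph{Turnover.} Write $\Lo=k$ and $\Up=k+1$. A triple of entries containing $x$ before $y$ has one of six forms. For each form the following table gives a pair $(n,e)$. The symbols $x$ and $y$ are compared by the $n$th letter, and $e=1$ if the third entry is then misplaced, while $e=0$ otherwise.
\[
\begin{array}{c|ccc|ccc}
 & xy1 & x0y & 1xy & 0xy & x1y & xy0\\ \hline
\Lo\Up\Lo & (1,0)&(3,1)&(2,1)&(3,1)&(2,1)&(1,1)\\
\Up\Lo\Up & (3,1)&(2,1)&(1,1)&(1,0)&(3,1)&(2,1)
\end{array}
\]

Consider first the entering probes that stop inside the factor. When $\Lo\Up\Lo$ is replaced by $\Up\Lo\Up$, a probe that enters as $xy1$ gains one unit of weight, a probe that enters as $0xy$ loses one, and the others keep their weight. All probes that enter as $xy1$ have the same partner in the word containing $\Lo\Up\Lo$. By Lemma~\ref{lem:inj} there is at most one of them. The same holds for $0xy$, using the other word. These probes therefore change $\Phi$ by at most $1$ in total.

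Now consider the three probes that start in the factor. They leave it in the form $0^{k-1}\,{*}\,{*}\,{*}\,1^{N-k-2}$. The middle triples are $xy1$, $x0y$, $1xy$ for $\Lo\Up\Lo$, and $0xy$, $x1y$, $xy0$ for $\Up\Lo\Up$. These are the two halves of the table.

Mark the three middle entries. Break ties by making a marked $0$ slightly larger, and a marked $1$ slightly smaller, than the unmarked ones. Since comparators commute with weakly increasing relabelings, this does not alter the runs. For the same reason, the positions of the unmarked zeros, the unmarked ones and the marked entries evolve identically in all six runs.

Call a comparison of two marked entries a \emph{collision}, of type $\Lo$ if it involves the first two and of type $\Up$ if it involves the last two. Only collisions change the order of the marked entries or stop a probe. A collision of the same type as the previous one does neither, so we discard it. The remaining collisions alternate in type and are common to all six runs. Hence the marked triples all follow the same row of the table.

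A probe with table entry $(n,e)$ has no partner if there is no $n$th collision. Otherwise its weight is $c_n+e$, where $c_n$ counts the misplaced unmarked entries at that collision and is the same for all six probes. In either row, each half of the table contains each of $n=1,2,3$ once, and the values of $e$ differ only for $n=1$. So the three probes contribute equally to $\nu$ in both words, and their total weight changes by at most $1$.
\end{proof}

\subsection{Trotter and triangle circuits}

\begin{theorem}\label{thm:turnover}
Every sequence of moves and insertions of identity gates that shortens a Trotter circuit on $N\ge3$ wires by $r$ gates contains at least $r(N-2)/2$ turnovers. In particular, reducing $n_t\ge N/2$ time-steps to $\binom N2$ gates takes at least
\[
\Bigl(n_t-\frac N2\Bigr)\binom{N-1}{2}
\]
turnovers.
\end{theorem}

\begin{proof}
Let $g$ be a gate in layer $t$. The other gates of that layer fix its probe. In the preceding $N$ layers, or as many of them as exist, no two strands cross twice. The probe starts weakly increasing. By induction, each comparator in these layers therefore finds its two entries in weakly increasing order and acts as an exchange. So the entries travel along the strands, with $x$ and $y$ on the two strands that cross at $g$.

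By Lemma~\ref{lem:strands}(i), $g$ has no partner if $t\le N$. If $t>N$, its partner lies in layer $t-N$. That layer completes the reversal of the list, so the weight of $g$ is $N-2$. Thus the Trotter word satisfies~\eqref{eq:phimax} with equality. Since $\nu$ is invariant, removing $r$ gates decreases $\Phi$ by at least $r(N-2)$. Lemma~\ref{lem:moves} gives the bound for sequences of moves.

To allow insertions, we maintain a subword of the current word, initially the whole word, which ignores inserted letters. Commutations, fusions and splittings can be followed on the subword without turnovers. So can a turnover in which fewer than three letters belong to the subword, because every proper subword of $\Lo\Up\Lo$ is a subword of $\Up\Lo\Up$ after at most one fusion, and conversely. We obtain a sequence of moves with no more turnovers and a final word that is no longer.
\end{proof}

Together with~\eqref{eq:known}, this shows that the minimal number of turnovers is $n_t\binom{N-1}2+O(N^3)$. For even $N$, the lower bound is exactly the number of turnovers in the merging phase of~\cite{Camps}. The potential is also sharp for the doubling step that~\cite{Camps} uses for time-independent Hamiltonians.

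\begin{proposition}\label{prop:triangle}
The minimal number of turnovers in a sequence of moves that merges two triangle circuits into one is $\binom N3$.
\end{proposition}

\begin{proof}
Absorbing the second triangle gate by gate takes $\sum_kk(N-1-k)=\binom N3$ turnovers.

For the lower bound we mirror the wires. A triangle then has the word $\tau=(1)(2,1)\cdots(N-1,\dots,1)$. This is the insertion sort network, and it equals its reverse $\tau^{\rm rev}$ up to commutations. So we may start from $\tau^{\rm rev}\tau$. No two strands cross twice in the first factor, and hence its gates have no partners.

Take the gate at level $k$ in the $j$th cascade of the second factor. That cascade turns the first $j+1$ entries of its probe into $0^{k-1}x1^{j-k}y$. The earlier cascades sort the first $j$ entries, which gives $1^{j-k}x0^{k-1}y$. The probe then meets the letters of $\tau$ in their natural order. The first $j-1$ cascades do nothing, and the $j$th stops the probe at $1^{j-k}xy0^{k-1}$. The weight is $j-1$. Therefore $\Phi=\sum_{j<N}j(j-1)=2\binom N3$, while $\Phi(\tau)=0$.
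\end{proof}

Each such doubling thus costs $\Theta(N^3)$ turnovers. The estimate $O(N^2\log n_t)$ for recursive merging in the preprint of~\cite{Camps} should accordingly read $O(N^3\log n_t)$.

\section{General local transformations}\label{sec:local}

Theorem~\ref{thm:turnover} does not cover methods that exploit the values of the angles, for instance by splitting a gate so that some later gate becomes the identity and can be deleted. We now include such methods.

A \emph{rewrite} replaces consecutive gates by any sequence of gates with the same product. Its \emph{size} is the number of gates removed plus the number inserted. It is \emph{coupling} if two adjacent levels occur among these gates. A turnover is a coupling rewrite of size $6$. Commutations, fusions, splittings, and insertions or deletions of identity gates are not coupling, and we do not charge for them.

\begin{theorem}\label{thm:local}
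Let $b=1$, $N\ge9$, $s=\lfloor N/9\rfloor$ and $R=\lfloor n_t/(2N)\rfloor$. For almost every choice of angles in a Trotter circuit of depth $2n_t$ the following holds. If a sequence of rewrites ends with at most $\binom N2$ gates and its coupling rewrites have size at most $p$, then it contains at least
\[
\frac{N}{6p^2}\,\bigl(Rs^2-N^2\bigr)
\]
coupling rewrites. This is $\Omega(n_tN^2/p^2)$ once $n_t/N$ exceeds an absolute constant.
\end{theorem}

\begin{proof}
Fix a cut $c$ with $3s\le c\le N-3s$. Call a gate \emph{low} if its level is at most $c$, and \emph{high} otherwise.

\emph{A Hessian of large rank.} We use the coordinates of Lemma~\ref{lem:expand}. Let $I_a=\{(a-1)s+1,\dots,as\}$ and $f=\sum_{i\in I_1}\widetilde Q_{i,i+2s}$. Let $H(\xi)$ be the matrix of second derivatives of $f$ with respect to one low and one high angle.

Suppose that the strands $(i,j)\in I_1\times I_2$ cross at $g$ and that $(j',k)\in I_2\times I_3$ cross at $g'$. We have $E_{ij}E_{j'k}=\delta_{jj'}e_ie_k^T$ and $E_{j'k}E_{ij}=\delta_{jj'}e_ke_i^T$. By~\eqref{eq:expand}, $\partial_g\partial_{g'}f(0)$ equals $1$ if $g$ precedes $g'$, $j=j'$ and $k=i+2s$, and it vanishes otherwise.

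Divide the first $4NR$ layers into $R$ periods of $4N$ layers. In the first half of each period choose a low crossing of every pair in $I_1\times I_2$. In the second half choose a high crossing of every pair in $I_2\times I_3$. These crossings exist by Lemma~\ref{lem:strands}. The corresponding submatrix of $H(0)$ is block triangular, with $R$ permutation matrices of order $s^2$ on its diagonal. By analyticity, $H$ has rank at least $Rs^2$ on a dense open set.

\emph{Rewrites at the cut.} The \emph{pattern} of a sequence of rewrites records their positions and the levels of all gates, but not the angles. There are countably many patterns. It therefore suffices to prove the bound for a pattern that can be realized on a set of inputs of positive measure.

Regard every gate that occurs in this pattern as a variable on the circle. Each rewrite is a system of polynomial equations in these variables. Let $T_c$ be the number of rewrites that contain both level $c$ and level $c+1$. Let $z$ list the gates of those rewrites and of the final circuit, so that $z$ has $q\le pT_c+\binom N2$ components.

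In any other rewrite, one of the levels $c$ and $c+1$ is absent. Both products are then block diagonal, and the rewrite splits into an equation between low gates and an equation between high gates. Consequently, the inputs that are compatible with a fixed value of $z$ form a product set $X_z\times Y_z$ of low and high angles. Since $z$ contains the final circuit, $f$ is constant on this set.

\emph{Counting dimensions.} The inputs that realize the pattern form a semialgebraic set, which has nonempty interior because it has positive measure. Select $z$ semialgebraically as a function of the input. On a suitable open subset this function is smooth and of constant rank~\cite{BCR}, and $H$ has rank at least $Rs^2$. A fiber of $z$ in this subset is a manifold of codimension at most $q$.

Take two curves $(u(\alpha),v(\alpha))$ and $(\tilde u(\beta),\tilde v(\beta))$ in the fiber that start at the same point. By the product structure, $f(u(\alpha),\tilde v(\beta))$ is constant. Differentiating in $\alpha$ and $\beta$ gives $u'(0)^TH\tilde v'(0)=0$. Hence a bilinear form of rank at least $Rs^2$ vanishes when both arguments are restricted to a subspace of codimension at most $q$. This forces $Rs^2\le2q$, and so $T_c\ge(Rs^2-N^2)/(2p)$.

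There are at least $N/3$ admissible cuts, and each rewrite is counted at fewer than $p$ of them. Summing over $c$ completes the proof.
\end{proof}

\section{Compression in matrix multiplication time}\label{sec:fast}

Fix $\mu$ with $\omega<\mu\le3$, so that $\mu>2$ and matrices of order $n$ can be multiplied in $O(n^\mu)$ operations. We count arithmetic operations, square roots and comparisons. In this section, dimensions, rows, columns and entries all refer to $b\times b$ blocks. The matrix $J$ reverses the order of the blocks, and its size is determined by the context.

We factor $Q=LM$, where $L$ and $M$ are orthogonal and have staircase patterns. For $N=6$ the patterns are
\[
L=\left[\begin{smallmatrix}
\times&\times&\times&\times&\times&\times\\
\times&\times&\times&\times&\times&\times\\
&\times&\times&\times&\times&\times\\
&\times&\times&\times&\times&\times\\
&&\times&\times&\times&\times\\
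&&\times&\times&\times&\times
\end{smallmatrix}\right],\qquad
M=\left[\begin{smallmatrix}
\times&\times&\times&\times&\times&\times\\
\times&\times&\times&\times&\times&\times\\
\times&\times&\times&\times&\times&\times\\
&\times&\times&\times&\times&\times\\
&&&\times&\times&\times\\
&&&&&\times
\end{smallmatrix}\right].
\]
The two factors correspond to the two sides of a diagonal of the square circuit.

\subsection{Staircase factorizations}

\begin{lemma}\label{lem:qr}
Let $X$ be $n\times q$ with $q\le n$. Suppose that $X_{ij}=0$ for $i>f(j)$, where $f$ is nondecreasing and $j\le f(j)\le n$. In $O(n^\mu)$ operations one can compute a circuit with the word
\[
\prod_{j=1}^q\bigl(f(j)-1,f(j)-2,\dots,j\bigr),
\]
together with its matrix $Z$, such that $Z^TX$ is upper triangular.
\end{lemma}

\begin{proof}
For $j<i\le f(j)$ we annihilate entry $(i,j)$ by the transpose of a gate on rows $i-1$ and $i$. This gate comes from a QR factorization of constant size. Index the positions by the column $j$ and the subdiagonal $\delta=i-j$.

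We may use any order in which $(j',\delta')$ precedes a different position $(j,\delta)$ whenever $j'\le j$ and $\delta'\ge\delta$. Indeed, when $(i,j)$ is treated, rows $i-1$ and $i$ are already zero in all earlier columns. In later columns they contain neither an annihilated entry nor an entry below the staircase. Gates at incomparable positions act on disjoint rows. So all these orders give the stated word up to commutations.

A \emph{tile} of size $s$ consists of the positions in $s$ consecutive columns and $s$ consecutive subdiagonals. Its gates act on at most $2s$ consecutive rows, and they are determined by the entries in these rows and columns. Given this submatrix, we compute the gates of the tile, their product and the updated submatrix recursively.

Split the tile into four tiles of size $s/2$. Treat the two left tiles first, and within each pair treat the tile with the larger subdiagonals first. After each of the four, apply its accumulated matrix to the later columns of the submatrix and update the accumulated product. Positions outside the staircase are skipped. The cost satisfies $C(s)=4C(s/2)+O(s^\mu)$, and hence $C(s)=O(s^\mu)$. One tile, whose size is a power of two less than $2n$, covers all positions.
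\end{proof}

\begin{lemma}\label{lem:iso}
For every $n\times n$ matrix $X$ one can compute, in $O(n^\mu)$ operations, an $n\times\lfloor n/2\rfloor$ matrix $U$ and an $n\times\lceil n/2\rceil$ matrix $W$ such that
\[
U^TU=I,\qquad W^TW=I,\qquad U^TXW=0,
\]
with $U_{ij}=0$ for $i>2j$ and $W_{ij}=0$ for $i>2j-1$.
\end{lemma}

\begin{proof}
For $n\le2$, let $W$ be the first column of the identity. For $n=2$, choose $U$ orthogonal to $XW$.

For $n\ge3$, put $m=\lceil n/4\rceil$, so that $2m<n$. Solve the problem for the leading $2m\times2m$ submatrix of $X$, and pad the results with zero rows. This gives $n\times m$ matrices $U_1$ and $W_1$ with $U_1^TXW_1=0$.

Next we compute $n\times(n-2m)$ matrices $\widehat U$ and $\widehat W$ with orthonormal columns such that
\begin{equation}\label{eq:deflate}
\widehat U^T[\,U_1,\;XW_1\,]=0,\qquad \widehat W^T[\,W_1,\;X^TU_1\,]=0,
\end{equation}
and such that column $i$ of each is supported on the first $2m+i$ rows. For $\widehat U$, apply Lemma~\ref{lem:qr} with $f\equiv n$ to $J[\,U_1,\;XW_1\,]$. The last $n-2m$ columns of $Z$ are orthogonal to this matrix, whatever its rank. The matrix $Z$ is a product of $2m$ cascades, each of which is lower Hessenberg, so its column $2m+i$ vanishes above row $i$. Reversing the rows and the columns of these last columns gives $\widehat U$. We find $\widehat W$ in the same way.

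Finally, solve the problem for $\widehat U^TX\widehat W$, with results $U_2$ and $W_2$, and put
\[
U=[\,U_1,\;\widehat UU_2\,],\qquad W=[\,W_1,\;\widehat WW_2\,].
\]
By~\eqref{eq:deflate}, both matrices have orthonormal columns, and the two off-diagonal parts of $U^TXW$ vanish. The two diagonal parts vanish by the recursive calls. Column $m+j$ of $U$ is supported on the first $2m+2j$ rows, and that of $W$ on the first $2m+2j-1$ rows. The cost satisfies $C(n)=C(2m)+C(n-2m)+O(n^\mu)$, which gives $C(n)=O(n^\mu)$.
\end{proof}

\subsection{Circuit compression algorithm}

Algorithm~\ref{alg:fast} combines the two lemmas.

\begin{algorithm}[ht]
\KwData{Trotter circuit on $N$ wires of width $b$ and depth $2n_t\ge N$.}
\KwResult{Square circuit with the same matrix.}
Form $Q$ by multiplying the layers in a balanced binary tree\;
Compute $U$ and $W$ for $X=QJ$ by Lemma~\ref{lem:iso}, and set $V\leftarrow JWJ$\;
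$L\leftarrow[\,U,\;QV\,]$ and $M\leftarrow[\,Q^TU,\;V\,]^T$\;
Factor $L=Z_1\Delta_1$ and $M=\Delta_2Z_2$ by Lemma~\ref{lem:qr}\;
Absorb $\Delta_1\Delta_2$ into the gates of $Z_1$, and return these gates followed by those of $Z_2$\;
\caption{Fast compression}\label{alg:fast}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let $b\in\{1,2\}$, $N\ge2$ and $\omega<\mu\le3$. A square circuit for any given $Q\in\SO(bN)$ can be computed in $O(N^\mu)$ operations. For $n_t\ge N/2$, Algorithm~\ref{alg:fast} solves the compression problem in $O(n_tN^{\mu-1})$ operations.
\end{theorem}

\begin{proof}
\emph{Forming $Q$.} A product of $d\le N$ layers has bandwidth at most $d$. Two such matrices are multiplied by $O(N/d)$ products of order $d$, at a cost of $O(Nd^{\mu-1})$. The corresponding level of the tree costs $O(n_tNd^{\mu-2})$, and these costs sum to $O(n_tN^{\mu-1})$. The higher levels contain $O(n_t/N)$ dense products in total.

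\emph{The factors.} Since $U^TQV=0$, the square matrix $L$ is orthogonal, and $M=L^TQ$. By Lemma~\ref{lem:iso}, column $j$ of $L$ is supported on the first $\min(2j,N)$ rows, and column $j$ of $JM^TJ$ on the first $\min(2j-1,N)$ rows. Apply Lemma~\ref{lem:qr} to $L$ and to $JM^TJ$. An orthogonal triangular matrix is diagonal, so we obtain $Q=Z_1\Delta Z_2$ with a block diagonal orthogonal matrix $\Delta$. The words of $Z_1$ and $Z_2$ are
\[
\prod_{j=1}^{N}\bigl(\min(2j,N)-1,\dots,j\bigr)\qquad\text{and}\qquad\prod_{j=1}^{N}\bigl(j-1,\dots,\max(1,2j-N)\bigr),
\]
where each bracket is a decreasing, possibly empty, sequence.

\emph{The layout.} Denote the gate of the square circuit in layer $t$ at level $k$ by $(t,k)$. The $j$th bracket of the first word lists the gates with $t+k=2j$ and $t\le k$. The $j$th bracket of the second word lists those with $t+k=2j$ and $t>k$. If $t<t'$ and $|k-k'|\le1$, then $t-k\le t'-k'$ and $t+k\le t'+k'$. So the concatenated word keeps all such pairs in their order, and it is the word of the square circuit up to commutations.

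\emph{Absorbing $\Delta$.} The same inequalities show that the gates $G_k=(k,k)$, $1\le k<N$, can be commuted to the end of $Z_1$. In $G_1\cdots G_{N-1}\Delta$, multiply the $k$th diagonal block of $\Delta$ into $G_k$, and the last block into $G_{N-1}$. Some factors may now have determinant $-1$. For $k=1,\dots,N-2$ in turn, if $\det G_k=-1$, multiply $G_k$ on the right and $G_{k+1}$ on the left by the same reflection of wire $k+1$. This preserves the product. The last factor then has determinant $\det Q=1$.

Lines 2 to 5 use only $Q$ and take $O(N^\mu)$ operations.
\end{proof}

For a time-independent Hamiltonian, $Q$ can be formed by repeated squaring, and the total cost becomes $O(N^\mu\log(2n_t))$.

\section{A matching lower bound}\label{sec:omega}

We now allow any deterministic algorithm of the following kind, which may depend on $N$ and $n_t$. A step either evaluates a semialgebraic real function of at most $p$ inputs or earlier results, or branches on the sign of a value. The cost is the largest number of steps on any input. For constant $p$, this model includes arithmetic with arbitrary real constants, square roots, and the turnover routines of~\cite{Camps}. It also includes Algorithm~\ref{alg:fast}.

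The \emph{border rank} of a trilinear form is the least $r$ such that the form is a limit of complex forms of tensor rank at most $r$. It does not increase when the three arguments are restricted by linear maps. We use the following case of Sch\"onhage's asymptotic sum inequality~\cite{Sch81}; see~\cite[Chapters 15 and 20]{BCS}. For $s\ge2$ and independent $s\times s$ matrices $A_\rho,B_\rho,C_\rho$,
\begin{equation}\label{eq:asi}
\text{the border rank of }\ \sum_{\rho=1}^R\tr(A_\rho B_\rho C_\rho)\ \text{ is at least }Rs^\omega .
\end{equation}

\begin{lemma}\label{lem:third}
Suppose that, near a point $\xi$, each of the functions $v_1,\dots,v_T$ is a smooth function of at most $p$ coordinates or earlier $v_j$. If $F$ is an affine combination of the $v_i$, then the third derivative $F'''(\xi)$ has tensor rank at most $3p^2T$.
\end{lemma}

\begin{proof}
Let $u_{i1},\dots,u_{ip}$ be the arguments of $v_i$, and let $\mathcal S$ be the set of the at most $p^2T$ tensors $u_{ia}'\otimes u_{ia'}'$, evaluated at $\xi$. By the chain rule and induction, every $v_i''$ lies in the span of $\mathcal S$.

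Let $\mathcal V$ be the span of all tensors obtained from an element of $\mathcal S$ by inserting an arbitrary linear form as first, second or third factor. Collecting terms shows that every element of $\mathcal V$ has rank at most $3|\mathcal S|$. By the chain rule, $v_i'''$ is a linear combination of the tensors $u_{ia}'''$, of products of one second and one first derivative of the arguments, and of products of three first derivatives of the arguments. By induction all of these lie in $\mathcal V$.
\end{proof}

\begin{theorem}\label{thm:omega}
Let $b=1$, $N\ge8$, $n_t\ge3N$ and $p\ge2$. Put $s=\lfloor N/4\rfloor$ and $R=\lfloor(2n_t-N)/(4N)\rfloor$. Every algorithm in the above model that solves the compression problem exactly for all angles has cost
\[
T\ \ge\ \frac{Rs^\omega}{3p^2}-s .
\]
For fixed $p$ and large $N$, this is $\Omega(n_tN^{\omega-1})$.
\end{theorem}

\begin{proof}
As a base point, take signed swaps in the first $(4R+1)N$ layers and identity gates in the remaining layers. Let $\xi$ be the perturbation of all angles, with the signs of Lemma~\ref{lem:expand}. The swaps form an odd number of squares, so the matrix $Q_0$ at the base point is antidiagonal by Lemma~\ref{lem:strands}(i). Put $\widetilde Q(\xi)=Q(\xi)Q_0^T$.

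\emph{Regular inputs.} Call an input \emph{regular} if, in a neighborhood of it, the algorithm follows one branch and every step agrees with a smooth function of its arguments. Regular inputs are dense, for the following reason. The domain of a semialgebraic function splits into finitely many semialgebraic submanifolds on which the function is smooth~\cite{BCR}. Classify the inputs by the branch taken and by the submanifolds that contain the arguments of the steps. This is a finite semialgebraic partition, so the interiors of its classes have a dense union. Interior points are regular, since a smooth function on a submanifold extends locally to the ambient space.

\emph{The output near the base point.} Choose regular inputs $\xi^{(n)}\to0$. The outputs lie in a compact torus, so we may assume that they converge. Their limit is a square circuit with matrix $Q_0$, and by Lemma~\ref{lem:rigid} it consists of signed swaps. By Lemmas~\ref{lem:strands} and~\ref{lem:expand}, nearby square circuits satisfy
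\[
\widetilde Q=\prod\exp(\eta_{ij}E_{ij}),
\]
where each pair $i<j$ occurs once and the $\eta_{ij}$ are the signed deviations of the angles from the limit.

By the inverse function theorem, each $\eta_{ij}$ is an analytic function of the strictly upper triangular entries of $\widetilde Q$, and its linear part is $\widetilde Q_{ij}$. Define
\[
F(\xi)=\sum_{i=1}^s\eta_{i,i+3s}\bigl(\widetilde Q(\xi)\bigr),
\]
which is analytic near $0$. For large $n$, the output of the algorithm near $\xi^{(n)}$ stays in the range of this local inverse. There $F$ is a sum of $s$ values, each of which is a smooth function of one output cosine and sine. By Lemma~\ref{lem:third}, $F'''(\xi^{(n)})$ has rank at most $3p^2(T+s)$. Letting $n\to\infty$, we conclude that this number bounds the border rank of $F'''(0)$.

\emph{Extracting matrix products.} Let $I_a=\{(a-1)s+1,\dots,as\}$ for $1\le a\le4$. Divide the first $4RN$ layers into $R$ periods of four squares each. Every pair of strands crosses once in every square. We define three directions $\mathbf a,\mathbf b,\mathbf c$ in the space of angles by assigning $s\times s$ matrices to the crossings in period $\rho$ as follows. All other components are zero.
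\begin{center}
\begin{tabular}{cccccc}
\toprule
direction & crossings & square 1 & square 2 & square 3 & square 4\\ \midrule
$\mathbf a$ & $I_1\times I_2$ & $A_\rho$ & $0$ & $-A_\rho$ & $0$\\
$\mathbf b$ & $I_2\times I_3$ & $0$ & $B_\rho$ & $0$ & $-B_\rho$\\
$\mathbf c$ & $I_3\times I_4$ & $-C_\rho$ & $0$ & $C_\rho$ & $0$\\ \bottomrule
\end{tabular}
\end{center}
Each row sums to zero. By~\eqref{eq:expand}, the first derivative of $\widetilde Q$ at $0$ therefore vanishes in all three directions. Every term of the chain rule that contains a first derivative of $\widetilde Q$ drops out, which leaves
\[
F'''(0)[\mathbf a,\mathbf b,\mathbf c]=\sum_{i=1}^s\bigl(\widetilde Q'''(0)[\mathbf a,\mathbf b,\mathbf c]\bigr)_{i,i+3s}.
\]

By~\eqref{eq:expand}, the third derivative of $\widetilde Q$ is a sum of products of three generators in circuit order, one from each direction. Such a product can have a nonzero entry in $I_1\times I_4$ only if the order is $\mathbf a,\mathbf b,\mathbf c$. Thus each matrix of $\mathbf b$ is multiplied on the left by the sum of all earlier matrices of $\mathbf a$, and on the right by the sum of all later matrices of $\mathbf c$. For square 2 of period $\rho$ these sums are $A_\rho$ and $C_\rho$. For square 4 they are zero. Hence
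\[
F'''(0)[\mathbf a,\mathbf b,\mathbf c]=\sum_{\rho=1}^R\tr(A_\rho B_\rho C_\rho),
\]
and~\eqref{eq:asi} gives $3p^2(T+s)\ge Rs^\omega$.
\end{proof}

\begin{remark}
The theorem applies directly to disordered, time-dependent Kitaev chains and TFIM models. A circuit with $b=1$ is also a circuit with $b=2$ that acts only on the first coordinate of each wire. From a compressed circuit with $b=2$ we recover $Q$, and then a square circuit with $b=1$, in $O(N^\mu)$ operations by Theorem~\ref{thm:fast}. The bound $\Omega(n_tN^{\omega-1})$ therefore also holds for circuits of general TFXY gates if $n_t\ge N^{1+\delta}$ for some fixed $\delta>0$.
\end{remark}

\section{Implementation details}\label{sec:impl}

Algorithm~\ref{alg:fast} inverts no matrix and makes no rank decisions. This allows a short normwise error analysis. Let $u$ be the unit roundoff. For every $\mu>\omega$ there is an $O(n^\mu)$ multiplication algorithm whose error is at most $n^{O(1)}u\|X\|\|Y\|$, to first order in $u$~\cite{DDHK}. We use such an algorithm throughout.

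We also adopt two conventions. Entries that are zero by construction are reset to zero after each product, which cannot increase the error in the Frobenius norm. In line 4 we keep only the diagonal blocks of the triangular factors, and we reorthogonalize them.

\begin{proposition}\label{prop:stable}
In floating point arithmetic without underflow or overflow, the gates returned by Algorithm~\ref{alg:fast} are within $O(u)$ of the gates of an exact square circuit whose matrix $Q'$ satisfies
\[
\|Q'-Q\|_F\le n_tN^{O(1)}u,
\]
to first order in $u$ and uniformly in the input.
\end{proposition}

\begin{proof}
All norms are Frobenius norms. Errors add to first order when orthogonal matrices are multiplied, so line 1 computes $Q$ with error $n_tN^{O(1)}u$.

In Lemma~\ref{lem:qr}, each computed gate is within $O(u)$ of an exact gate that performs its annihilation with relative residual $O(u)$. For a tile of size $s$, let $e(s)$ bound two errors, both measured against these exact gates: the error of the accumulated matrix, and the error of the updated submatrix relative to the norm of the input. A tile is processed by four recursive calls and a bounded number of multiplications by nearly orthogonal matrices. So $e(s)\le O(1)\,e(s/2)+s^{O(1)}u$, and therefore $e(n)\le n^{O(1)}u$.

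All matrices passed to Lemma~\ref{lem:iso} have spectral norm at most $1$, up to roundoff. Let $e'(n)$ bound the norms of $U^TU-I$, $W^TW-I$ and $U^TXW$. By the previous paragraph, $\widehat U$ and $\widehat W$ are orthonormal and satisfy~\eqref{eq:deflate} up to $n^{O(1)}u$. This bounds the off-diagonal parts of the three matrices. Their diagonal parts equal those of the recursive calls up to $n^{O(1)}u$. So $e'(n)\le e'(2m)+e'(n-2m)+n^{O(1)}u$, and $e'(n)\le n^{O(1)}u$.

It follows that the computed $L$ and $M$ have exact staircase patterns, and that $L^TL-I$, $MM^T-I$ and $LM-Q$ have norm at most $\epsilon=n_tN^{O(1)}u$. After increasing $\epsilon$ by a factor $N^{O(1)}$, each triangular factor $S$ in line 4 satisfies $\|S^TS-I\|\le\epsilon$. Then $S^T=S^{-1}+O(\epsilon)$ with $S^{-1}$ block upper triangular, so $S$ is within $O(\epsilon)$ of a block diagonal orthogonal matrix. Line 5 changes each gate by a bounded number of orthogonal multiplications, which proves the claim.
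\end{proof}

The bound carries over to the quantum circuit. The matrix $Q^TQ'$ is a product of at most $N$ plane rotations with angles $O(\|Q-Q'\|)$, and each of them lifts to a unitary within that distance of the identity. The two unitaries therefore agree, up to sign, to within $n_tN^{O(1)}u$ in the spectral norm.

\section{Conclusions}\label{sec:concl}

Among methods based on fusion and turnover, the algorithm of~\cite{Camps} uses exactly the optimal number of turnovers per time-step. For long Kitaev circuits with generic angles, no set of rewriting rules of bounded size improves its order of growth. A recursive staircase factorization lowers the cost per time-step from $\Theta(N^2)$ to $O(N^{\omega-1+\varepsilon})$. In the setting of Theorem~\ref{thm:omega}, the exponent $\omega-1$ is the best possible.

Three questions remain. Our bounds determine the minimal number of turnovers only up to the $O(N^3)$ cost of the two layout conversions. Theorems~\ref{thm:local} and~\ref{thm:omega} concern exact compression with independent angles, so they leave room for faster methods that are approximate or restricted to ordered or time-independent Hamiltonians. Finally, we have not implemented Algorithm~\ref{alg:fast}, and we do not know the chain length from which it is faster in practice.

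\begin{thebibliography}{99}\small

\bibitem{Abelson} H.~Abelson, \emph{Lower bounds on information transfer in distributed computations}, J. ACM, 27 (1980), pp.~384--392.

\bibitem{Alman} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou, \emph{More asymmetry yields faster matrix multiplication}, in Proc. SODA, 2025.

\bibitem{Aurentz} J.~L. Aurentz, T.~Mach, L.~Robol, R.~Vandebril, and D.~S. Watkins, \emph{Core-Chasing Algorithms for the Eigenvalue Problem}, SIAM, 2018.

\bibitem{Autord} M.~Autord and P.~Dehornoy, \emph{On the distance between the expressions of a permutation}, arXiv:0902.3074, 2009.

\bibitem{Baur} W.~Baur and V.~Strassen, \emph{The complexity of partial derivatives}, Theoret. Comput. Sci., 22 (1983), pp.~317--330.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Borel} A.~Borel, \emph{Linear Algebraic Groups}, 2nd ed., Springer, 1991.

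\bibitem{Braccia} P.~Braccia, N.~L. Diaz, M.~Larocca, M.~Cerezo, and D.~Garc\'ia-Mart\'in, \emph{Optimal Haar random fermionic linear optics circuits}, arXiv:2505.24212, 2025.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi, \emph{Algebraic Complexity Theory}, Springer, 1997.

\bibitem{Camps} D.~Camps, E.~K\"okc\"u, L.~Bassman, W.~A. de~Jong, A.~F. Kemper, and R.~Van~Beeumen, \emph{An algebraic quantum circuit compression algorithm for Hamiltonian simulation}, SIAM J. Matrix Anal. Appl., 43 (2022), pp.~1084--1108; arXiv:2108.03283.

\bibitem{Christensen} A.~Christensen and A.~Zhao, \emph{Learning fermionic linear optics with Heisenberg scaling and physical operations}, arXiv:2602.05058, 2026.

\bibitem{Clements} W.~R. Clements, P.~C. Humphreys, B.~J. Metcalf, W.~S. Kolthammer, and I.~A. Walmsley, \emph{Optimal design for universal multiport interferometers}, Optica, 3 (2016), pp.~1460--1465.

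\bibitem{DDH} J.~Demmel, I.~Dumitriu, and O.~Holtz, \emph{Fast linear algebra is stable}, Numer. Math., 108 (2007), pp.~59--91.

\bibitem{DDHK} J.~Demmel, I.~Dumitriu, O.~Holtz, and R.~Kleinberg, \emph{Fast matrix multiplication is stable}, Numer. Math., 106 (2007), pp.~199--224.

\bibitem{Hersh} P.~Hersh, \emph{Regular cell complexes in total positivity}, Invent. Math., 197 (2014), pp.~57--114.

\bibitem{Jozsa} R.~Jozsa and A.~Miyake, \emph{Matchgates and classical simulation of quantum circuits}, Proc. R. Soc. A, 464 (2008), pp.~3089--3106.

\bibitem{Kokcu1} E.~K\"okc\"u, D.~Camps, L.~Bassman, J.~K. Freericks, W.~A. de~Jong, R.~Van~Beeumen, and A.~F. Kemper, \emph{Algebraic compression of quantum circuits for Hamiltonian evolution}, arXiv:2108.03282, 2021.

\bibitem{Kokcu2} E.~K\"okc\"u, D.~Camps, L.~Bassman Oftelie, W.~A. de~Jong, R.~Van~Beeumen, and A.~F. Kemper, \emph{Algebraic compression of free fermionic quantum circuits: Particle creation, arbitrary lattices and controlled evolution}, arXiv:2303.09538, 2023.

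\bibitem{Lang} B.~Lang, \emph{Using level 3 BLAS in rotation-based algorithms}, SIAM J. Sci. Comput., 19 (1998), pp.~626--634.

\bibitem{Morral} R.~Morral-Yepes, M.~Langer, A.~Gammon-Smith, B.~Kraus, and F.~Pollmann, \emph{Disentangling strategies and entanglement transitions in unitary circuit games with matchgates}, arXiv:2507.05055, 2025.

\bibitem{OpenAI} OpenAI, \emph{An upper bound of 9/4 for the matrix multiplication exponent}, preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Saha} B.~Saha, Y.~Xu, C.~Ye, and H.~Yu, \emph{On the computational hardness of transformers}, arXiv:2603.11332, 2026.

\bibitem{Sch73} A.~Sch\"onhage, \emph{Unit\"are Transformationen gro{\ss}er Matrizen}, Numer. Math., 20 (1973), pp.~409--417.

\bibitem{Sch81} A.~Sch\"onhage, \emph{Partial and total matrix multiplication}, SIAM J. Comput., 10 (1981), pp.~434--455.

\bibitem{Strassen} V.~Strassen, \emph{Vermeidung von Divisionen}, J. Reine Angew. Math., 264 (1973), pp.~184--202.

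\end{thebibliography}

\end{document}
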